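# A Least-Squares Proof of the Hierarchical Characterization of Reference Points in Convex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banholzer and Volkwein showed that the Pareto admissible reference points of the Euclidean reference point method which lie on a union of shifted coordinate planes are determined by subproblems with fewer cost functions. We give a short proof under their assumptions: the cost functions are convex, continuous and bounded below on a closed convex subset of a Hilbert space, and coercive if that set is unbounded. The proof minimizes the sum of the squared amounts by which the costs exceed the reference point. The positive and negative parts of the residual then supply the weight and the translation that the characterization asks for. The same argument gives their result on weak Pareto optimality and the completeness of their hierarchical algorithm in its exact, undiscretized form. The only result quoted is the existence of minimizers of coercive convex functions.

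*Keywords:* Convex multiobjective optimization, Pareto front, reference points, least squares, hierarchical algorithm.

## 1. Introduction

When several cost functions compete, one looks for the Pareto front, the set of cost vectors that cannot be improved in one component without a loss in another. A common way to compute it is to solve a family of scalar problems (see e.g. [Ehr05]). The Euclidean reference point method does so by minimizing the distance from the cost vector to a prescribed point (cf. [Wie80]). Its user has to decide which points to prescribe.

For convex problems, Banholzer and Volkwein [BV19] answered this question on a union $D$ of shifted coordinate planes. A point of $D$ fails to project onto the Pareto front exactly when it is a certain nonzero translate of a reference point supplied by a subproblem [BV19, Theorem 4.18]. They also gave a counterpart for weak Pareto optimality [BV19, Theorem 4.17], and deduced that solving subproblems in order of size produces the whole Pareto set [BV19, Theorem 5.6]. In this article all three theorems are proved under the original hypotheses (Assumption 1).

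The argument of [BV19] starts from the projection onto the set of all vectors lying above some cost vector. It imports the closedness and convexity of that set, the projection theorem, and a weighted sum theorem based on separation. It then passes through a chain of characterizations (Theorems 3.14, 3.15, 3.19, 4.8, 4.12 and Corollary 3.16 there) and ends with a separate computation for each notion of optimality.

We replace this development by one smooth scalarization. Given a reference point $z$, choose a Pareto optimal cost vector $y$ that minimizes $\|(y-z)^+\|_2^2$, and write

$$z=y-(y-z)^+ +(z-y)^+ .$$

One differentiation shows that $y$ minimizes the weighted sum with weight $(y-z)^+$. The vector $(z-y)^+$ is the required translation, and $\min(y,z)$ is the reference point being translated. The sign and orthogonality conditions of the theorem hold automatically, since they hold for the positive and negative parts of any vector. None of the imported results is needed, and both notions of optimality are treated together.

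The ingredients have a history. Scalarization by the norm of a positive part goes back to Wierzbicki [Wie77, Wie80], who also related reference points to weights. For linear inequalities the same function was studied by Han [Han80], and it is used in [CHP17] to prove theorems of the alternative. Ararat, Ulus and Umer [AUU22] obtain supporting weights from a norm-minimizing scalarization by Lagrange duality, for compact feasible sets in finite dimensions. The decomposition used below is implicit in [BV19, Theorem 3.15 and Appendix A], where it is extracted from the projection, and our Lemma 3.3 corresponds to a computation made there. Our contribution is to construct the decomposition directly and to read the theorems off from it.

Earlier work on the role of subproblems includes [LTWW84, War89] for convex objectives and the algorithms of [MGGS09, KSd15]. The hierarchical method was carried over to nonconvex problems and the Pascoletti–Serafini scalarization in [Ban21, BMV22]. We know of no earlier simplification of the proof in [BV19], although we have not been able to consult the full text of the thesis [Ban21].

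Section 2 fixes the setting, and Section 3 constructs the decomposition. The characterization is proved in Section 4 and applied to the algorithm in Section 5. Section 6 contains closing remarks.

## 2. Convex Multiobjective Problems

Let $U_{ad}$ be a nonempty closed convex subset of a real Hilbert space $U$, and let $J=(J_1,\dots,J_k):U_{ad}\to\mathbb R^k$ with $k\ge2$. We consider

$$\min_{u\in U_{ad}}J(u) \tag{MOP}$$

under the following hypothesis, which is in force throughout.

**1 Assumption.** *Each $J_i$ is convex, continuous and bounded below. If $U_{ad}$ is unbounded, then each $J_i(u)$ tends to $\infty$ as $\|u\|_U\to\infty$.*

**2.1 Notation.** Inequalities between vectors, $\min(x,y)$ and $x^+:=\max(x,0)$ are understood componentwise. A vector $x$ *dominates* $y$ if $x\le y$ and $x\ne y$. The unit vectors are $e_1,\dots,e_k$. We put

$$Y:=J(U_{ad}),\qquad C:=Y+[0,\infty)^k,$$

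$$\Delta_k:=\{\alpha\ge0\mid\|\alpha\|_1=1\},\qquad \Delta_k^>:=\{\alpha\in\Delta_k\mid\alpha>0\},\qquad \partial\Delta_k:=\Delta_k\setminus\Delta_k^> .$$

**2.2 Definition.** The **Pareto front** $\mathcal J_{opt}$ consists of the points of $Y$ that no point of $Y$ dominates. The **weak Pareto front** $\mathcal J_{opt,w}\supset\mathcal J_{opt}$ consists of those $y\in Y$ for which no $x\in Y$ satisfies $x<y$. Their preimages under $J$ are the **Pareto set** $\mathcal U_{opt}$ and the **weak Pareto set** $\mathcal U_{opt,w}$.

A subscript $*$ stands for either "$opt$" or "$opt,w$", with the same choice throughout a statement. The following standard fact is the only result we quote.

**2.3 Theorem** ([ET76, Chapter II, Propositions 1.1 and 1.2]). *Let $f$ be a real-valued, convex, lower semicontinuous function on a nonempty closed convex subset of a reflexive Banach space. If the sublevel sets of $f$ are bounded, then its set of minimizers is nonempty, closed, convex and bounded.*

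## 3. Scalarization by Least Squares

### 3.1. Splitting a Reference Point

**3.1 Definition.** A **splitting** of $z\in\mathbb R^k$ is a representation $z=y-r+\beta$ with $y\in Y$ and

$$r\ge0,\qquad\beta\ge0,\qquad\langle r,\beta\rangle=0,\qquad\langle r,x\rangle\ge\langle r,y\rangle\quad\text{for all }x\in Y .$$

We call $y$ its **base** and $\beta$ its **slack**.

**3.2 Lemma.** *Every $z\in\mathbb R^k$ has a splitting with base in $\mathcal J_{opt}$.*

*Proof.* The function $\varphi(x):=\frac12\|(x-z)^+\|_2^2$ is convex, nondecreasing in each variable, and differentiable with gradient $(x-z)^+$. By Assumption 1, $\varphi\circ J$ is convex and continuous and has bounded sublevel sets. Let $M$ be its set of minimizers. Applying Theorem 2.3 twice, we find $u\in M$ that minimizes $J_1+\dots+J_k$ over $M$.

The point $y:=J(u)$ lies in $\mathcal J_{opt}$. Indeed, if $J(v)$ dominated $y$, then $v$ would belong to $M$ by monotonicity and would have a smaller sum of costs.

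Put $r:=(y-z)^+$ and $\beta:=(z-y)^+$. Then $z=y-r+\beta$, and only the last condition of Definition 3.1 needs proof. For $v\in U_{ad}$ and $0<s\le1$,

$$\varphi(y)\le\varphi\big(J(u+s(v-u))\big)\le\varphi\big(y+s(J(v)-y)\big).$$

The first inequality holds because $u\in M$, and the second because the $J_i$ are convex and $\varphi$ is nondecreasing. Differentiating the right-hand side at $s=0$ gives $\langle r,J(v)-y\rangle\ge0$. □

### 3.2. The Euclidean Reference Point Method

The scalar problem attached to a reference point $z$ is

$$\min_{u\in U_{ad}}\tfrac12\|J(u)-z\|_2^2 . \tag{ERPP}$$

**3.3 Lemma.** *For any splitting $z=y-r+\beta$, the point $y+\beta$ is the unique point of $C$ nearest to $z$. If $\beta=0$, the minimizers of* (ERPP) *are exactly the $u\in U_{ad}$ with $J(u)=y$.*

*Proof.* Let $p:=y+\beta=z+r$, which lies in $C$. Every $x\in C$ satisfies $\langle r,x\rangle\ge\langle r,y\rangle=\langle r,p\rangle$. Hence

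$$\|x-z\|_2^2=\|(x-p)+r\|_2^2\ge\|x-p\|_2^2+\|p-z\|_2^2 .$$

The second claim follows from $y\in Y\subset C$. □

By these two lemmas, the following objects of [BV19] are well defined.

**3.4 Definition.** Let $P(z)$ be the point of $C$ nearest to $z$. For $z\notin C$ let

$$H(z):=\frac{P(z)-z}{\|P(z)-z\|_1}\in\Delta_k .$$

The sets of **(weakly) Pareto admissible** reference points are $\mathcal Z_*:=\{z\in\mathbb R^k\mid P(z)\in\mathcal J_*\}$.

A point may have many splittings, but each of them satisfies

$$P(z)=y+\beta,\qquad\text{and, if } z\notin C,\qquad r\neq0,\quad H(z)=r/\|r\|_1 . \tag{1}$$

### 3.3. The Weighted Sum Method

**3.5 Definition.** For $\alpha\in\Delta_k$, let $W_{opt,w}(\alpha)$ be the set of minimizers of $\langle\alpha,J(\cdot)\rangle$ over $U_{ad}$. Put $W_{opt}(\alpha):=W_{opt,w}(\alpha)\cap\mathcal U_{opt}$ and $F_*(\alpha):=J(W_*(\alpha))$. The value of a set-valued map on a set of weights is the union of its values.

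A strict improvement of all costs lowers every weighted sum, so $W_{opt,w}(\alpha)\subset\mathcal U_{opt,w}$. Thus $F_*(\alpha)$ consists of the points of $\mathcal J_*$ that minimize $\langle\alpha,\cdot\rangle$ over $Y$.

The next fact is classical (see e.g. [Ehr05, Chapter 3]). It is not needed for the characterization, only for Corollary 4.6 and Section 5. It too follows from Lemma 3.2.

**3.6 Lemma.** $W_{opt,w}(\Delta_k)=\mathcal U_{opt,w}$.

*Proof.* Let $u\in\mathcal U_{opt,w}$. Then $z^n:=J(u)-\frac1n(1,\dots,1)$ is not in $C$ for any $n\ge1$. Take splittings $z^n=y^n-r^n+\beta^n$ and put $\alpha^n:=r^n/\|r^n\|_1$. For every $x\in Y$,

$$\langle\alpha^n,x\rangle\ge\langle\alpha^n,y^n\rangle=\langle\alpha^n,z^n+r^n\rangle\ge\langle\alpha^n,J(u)\rangle-\tfrac1n .$$

Hence $u\in W_{opt,w}(\alpha)$ for any cluster point $\alpha\in\Delta_k$ of $(\alpha^n)$. The other inclusion was noted above. □

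## 4. Characterization of the Admissible Reference Points

We first recall the objects in terms of which the theorems of [BV19] are stated.

**4.1 Definition.** Fix a **shifted ideal vector**, that is, any $a\in\mathbb R^k$ with $a_i<\inf J_i$ for all $i$ (written $\tilde y^{id}$ in [BV19]). Put

$$D_i:=\{z\in\mathbb R^k\mid z\ge a,\ z_i=a_i\},\qquad D:=D_1\cup\dots\cup D_k,$$

and, for $\alpha\in\Delta_k$,

$$G^D_*(\alpha):=\Big\{y-t\alpha\ \Big|\ y\in F_*(\alpha),\ t=\min_{i:\,\alpha_i>0}\frac{y_i-a_i}{\alpha_i}\Big\}.$$

Every $y\in C$ satisfies $y>a$. Therefore $D\cap C=\emptyset$, and $H$ is defined on $D$. Moreover, the displayed $t$ is positive, and it is the only $t>0$ for which the smallest component of $y-t\alpha-a$ is zero. Consequently

$$G^D_*(\alpha)=D\cap\{y-t\alpha\mid y\in F_*(\alpha),\ t>0\}. \tag{2}$$

**4.2 Definition.** For $z\in D$, let $B_*(z)$ be the set of all $\beta\ge0$ such that

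$$\exists\, i\in\{1,\dots,k\}\ \ \exists\,\tilde z\in G^D_*(\partial\Delta_k)\cap D_i:\qquad\beta\in\{H(\tilde z),e_i\}^\perp\quad\text{and}\quad z=\tilde z+\beta .$$

This condition involves only weights with a zero component, and hence only problems in which some cost function is omitted. The next lemma expresses both definitions in terms of splittings.

**4.3 Lemma.** *For $z\in D$, $\alpha\in\Delta_k$ and $\beta\ge0$, conditions* (a) *and* (b) *are equivalent:*

(a) *$z-\beta\in G^D_*(\alpha)$ and $\langle\alpha,\beta\rangle=0$;*

(b) *$H(z)=\alpha$, and $z$ has a splitting with base in $\mathcal J_*$ and slack $\beta$.*

*Furthermore, $\beta\in B_*(z)$ if and only if they hold for some $\alpha\in\partial\Delta_k$.*

*Proof.* If (a) holds, then $z=y-t\alpha+\beta$ with $y\in F_*(\alpha)$ and $t>0$. This is a splitting, and (1) gives $H(z)=\alpha$.

If (b) holds, then by (1) the splitting has the form $z=y-t\alpha+\beta$ with $t>0$. Thus $y\in F_*(\alpha)$ and $\langle\alpha,\beta\rangle=0$. In each component, $\alpha$ or $\beta$ vanishes, so

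$$z-\beta=y-t\alpha=\min(y,z).$$

This point lies in $D$ because $z\in D$ and $y>a$. Now (2) gives (a).

The case $\beta=0$ shows that $H=\alpha$ on $G^D_*(\alpha)$. So $\beta\in B_*(z)$ means that (a) holds for some $\alpha\in\partial\Delta_k$ and that $\beta_i=0$ for some $i$ with $z-\beta\in D_i$. The second requirement follows from the first. Indeed, $z-\beta=y-t\alpha$ lies in some $D_i$, so $t\alpha_i=y_i-a_i>0$, and $\langle\alpha,\beta\rangle=0$ forces $\beta_i=0$. □

We can now prove the main theorem.

**4.4 Theorem** (Banholzer and Volkwein). *Under Assumption 1, the following statements hold for every $z\in D$.*

(i) $z\in\mathcal Z_{opt}\iff z\in G^D_{opt}(\Delta_k)\iff B_{opt}(z)\subset\{0\}$.

(ii) $z\in\mathcal Z_{opt,w}\iff z\in G^D_{opt,w}(\Delta_k)$. *Both conditions hold if* $B_{opt,w}(z)\subset\{0\}$.

(iii) *For either choice of $*$:* $\ H(z)>0\iff z\in G^D_*(\Delta_k^>)\iff B_*(z)=\emptyset$.

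*Proof.* Take a splitting $z=y-r+\beta$ with $y\in\mathcal J_{opt}$ from Lemma 3.2, and put $\alpha:=H(z)$. Since $\mathcal J_{opt}\subset\mathcal J_*$, Lemma 4.3 gives $z-\beta\in G^D_*(\alpha)$ and $\langle\alpha,\beta\rangle=0$ for both choices of $*$. It follows that

$$\text{either}\quad\alpha>0\ \text{ and }\ \beta=0,\qquad\text{or}\quad\alpha\in\partial\Delta_k\ \text{ and }\ \beta\in B_*(z). \tag{3}$$

If $B_*(z)\subset\{0\}$, then $\beta=0$ by (3), so $z\in G^D_*(\Delta_k)$. If $z\in G^D_*(\Delta_k)$, then by Lemma 4.3 it has a splitting with base in $\mathcal J_*$ and zero slack, and by (1) this base is $P(z)$. Thus

$$B_*(z)\subset\{0\}\ \Longrightarrow\ z\in G^D_*(\Delta_k)\ \Longrightarrow\ z\in\mathcal Z_* .$$

It remains to prove one converse each for (i) and (ii), and to prove (iii).

(i) Let $P(z)\in\mathcal J_{opt}$ and $\beta'\in B_{opt}(z)$. By Lemma 4.3, $\beta'$ is the slack of a splitting of $z$, so $P(z)-\beta'\in Y$ by (1). Pareto optimality forces $\beta'=0$.

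(ii) Let $P(z)\in\mathcal J_{opt,w}$. Since $\langle r,P(z)\rangle=\langle r,y\rangle$, the representation $z=P(z)-r+0$ is also a splitting. Lemma 4.3 gives $z\in G^D_{opt,w}(\alpha)$.

(iii) If $B_*(z)=\emptyset$, the first case of (3) occurs, so $z\in G^D_*(\Delta_k^>)$. By Lemma 4.3, this membership implies $H(z)>0$. Finally, $H(z)>0$ implies $B_*(z)=\emptyset$, because by the same lemma an element of $B_*(z)$ would force $H(z)\in\partial\Delta_k$. □

**4.5 Remark.** The second equivalence in (i), negated on both sides, is [BV19, Theorem 4.18]. The two assertions of [BV19, Theorem 4.17] are contained in the last sentence of (ii) and in the weak case of (iii). Theorem 4.4 also contains [BV19, Theorem 4.8 and Corollary 5.5].

**4.6 Corollary** ([BV19, Theorem 4.9]). *Under Assumption 1, $P(G^D_*(\Delta_k))=\mathcal J_*$.*

*Proof.* By (1), $P(y-t\alpha)=y$ for $y\in F_*(\alpha)$ and $t>0$. The left-hand side is therefore $F_*(\Delta_k)$, which equals $\mathcal J_*$ by Lemma 3.6. □

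## 5. Completeness of the Hierarchical Method

For a nonempty set $I\subset\{1,\dots,k\}$, a superscript $I$ marks the objects belonging to the subproblem $J^I:=(J_i)_{i\in I}$ with shifted ideal vector $(a_i)_{i\in I}$. Each subproblem inherits Assumption 1.

We identify its simplex of weights $\Delta_I$ with the face of $\Delta_k$ on which the components outside $I$ vanish. For $\alpha\in\Delta_I$, the weighted sum is then the same function in the subproblem as in (MOP). Writing $\Delta_I^>$ for the weights with support exactly $I$, we have

$$\partial\Delta_I=\bigcup_{\emptyset\ne K\subsetneq I}\Delta_K^>,\qquad\Delta_k=\bigcup_{I\ne\emptyset}\Delta_I^> . \tag{4}$$

The following is [BV19, Algorithm 1], with the stored solutions sorted by $I$ and with step 2(a) spelled out.

**Algorithm 1.**

1. For each $j$, set $\mathrm{Sol}_{\{j\}}:=\{(u,e_j)\mid u\text{ minimizes }J_j\}$. Fix the shifted ideal vector $a$.
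2. For each $I$ with $|I|\ge2$, in order of increasing size:
   - (a) Among the pairs $(u,\alpha)\in\bigcup_{\emptyset\neq K\subsetneq I}\mathrm{Sol}_K$, select those for which $J^I(u)$ is not dominated by $J^I(v)$ for any pair $(v,\alpha)$ in this union. From them form $G^{D^I}_{opt}(\partial\Delta_I)$ by Definition 4.1, recording $\alpha$ as the value of $H^I$.
   - (b) With these data, determine $Z_I:=\{z\in D^I\mid B^I_{opt}(z)=\emptyset\}$.
   - (c) Let $\mathrm{Sol}_I$ consist of all pairs $(u,H^I(z))$ such that $z\in Z_I$ and $u$ minimizes (ERPP) for $J^I$ and $z$.
3. Return all stored points $u$. If the Pareto set is wanted, first discard those whose cost vector is dominated by that of another stored point.

**5.1 Theorem** ([BV19, Theorem 5.6]). *Under Assumption 1, and with all steps performed exactly, Algorithm 1 returns $\mathcal U_{opt,w}$ without the final filter and $\mathcal U_{opt}$ with it. Applying $J$ gives the corresponding fronts.*

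*Proof.* We show by induction on $|I|$ that

$$\mathrm{Sol}_I=\{(u,\alpha)\mid\alpha\in\Delta_I^>,\ u\in W_{opt,w}(\alpha)\}. \tag{5}$$

For $|I|=1$ this is step 1. Let $|I|\ge2$. By (4) and the induction hypothesis, step 2(a) starts from all pairs with $\alpha\in\partial\Delta_I$ and $u\in W_{opt,w}(\alpha)$. If $J^I(v)\le J^I(u)$, then $v$ minimizes the same weighted sum. Hence the selected pairs are exactly those with $u\in W^I_{opt}(\alpha)$. The step therefore does produce $G^{D^I}_{opt}(\partial\Delta_I)$, and the recorded values of $H^I$ are correct by Lemma 4.3.

By Theorem 4.4(iii), $Z_I=G^{D^I}_{opt,w}(\Delta_I^>)$. This set consists of one point $z=y-t\alpha$ for each $\alpha\in\Delta_I^>$ and each $y\in F^I_{opt,w}(\alpha)$. By Lemma 3.3 and (1), step 2(c) stores for this $z$ exactly the pairs $(u,\alpha)$ with $J^I(u)=y$. This proves (5).

By (4), (5) and Lemma 3.6, the stored points form $\mathcal U_{opt,w}$. A point of $Y$ that dominates a point of $\mathcal J_{opt,w}$ also lies in $\mathcal J_{opt,w}$. The filter thus removes exactly the points outside $\mathcal U_{opt}$. □

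## 6. Conclusion and Outlook

The characterization of Banholzer and Volkwein comes down to two facts. Every reference point has a splitting with Pareto optimal base, and every splitting determines the nearest point of $C$. Given such a splitting, the reference point is Pareto admissible precisely when the slack is zero. A nonzero slack forces a zero weight, which is why subproblems suffice to detect it.

The topology of $U$ and the continuity of $J$ enter only through Theorem 2.3. The proofs therefore remain valid for lower semicontinuous cost functions on a reflexive Banach space, with the rest of Assumption 1 unchanged.

We have not revisited the topological results of [BV19, Theorems 4.14 and 4.15], on which the theorems above do not depend. Nor do we estimate the error made when the sets $Z_I$ are replaced by finite grids, as they must be in a computation.
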